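# Deriving the Influence Function of Kernel PCA from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The influence function of Kernel PCA describes how its eigenvalues and eigenfunctions react to a small point mass. This paper gives a short proof of the formulas of Debruyne, Hubert and Van Horebeek (2008), including the existence of the limits that define them. The contaminated eigenvalue equation is rearranged so that only uncontaminated eigenvalues appear in the denominators. Continuity, differentiability and both formulas then follow from that one identity. The only spectral result used without proof is the spectral theorem, which is already needed to define the principal components.

Keywords: influence function, kernel methods, principal components, eigenvalue perturbation.

## 1 Introduction

Kernel PCA (Schölkopf et al., 1998) extracts the directions of largest variance from data that have been mapped into a Hilbert space. Like any method built on a covariance, it can react strongly to a few atypical observations. The influence function (Hampel et al., 1986) measures this reaction. Critchley (1985) obtained it for linear PCA, and Debruyne et al. (2008, Theorem 1) for a general kernel.

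Debruyne et al. differentiate the eigenvalue equation with respect to the amount of contamination, and solve for the derivative with the Fredholm alternative. This presupposes that the eigenvalue and the eigenfunction are differentiable, which is the real difficulty. It can be settled by analytic perturbation theory (Kato, 1966), on which Cardot et al. (2010) rely for the influence function of functional PCA. It can also be settled by the implicit function theorem, see for instance Magnus (1985) and Kloeckner (2017). Greenbaum et al. (2020) work out both approaches for matrices.

Closest to the present paper are the elementary expansions used in functional data analysis, see Hall and Horowitz (2007, Lemma 5.1) and Kokoszka and Reimherr (2013). These write the perturbed eigenfunction as an exact series whose denominators contain the *perturbed* eigenvalue. To obtain a derivative from that series, one has to keep the denominators away from zero, show that the eigenfunction converges, and justify replacing the denominators by their limits in an infinite sum.

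The proof below avoids moving denominators by counting the shift of the eigenvalue as part of the perturbation. This has three consequences:

- The resulting identity holds for every amount of contamination in $(0,1)$. We never have to show that the contaminated eigenvalue is simple, or separated from the other eigenvalues.
- The infinite sum is one fixed bounded operator, so no limit has to be taken term by term.
- Convergence of the eigenfunction and both derivatives are read off from the same identity. No eigenvector perturbation theorem, implicit function theorem, contour integral or Fredholm alternative is involved.

The ingredients are classical. The rank-one form of a contaminated covariance appears in Critchley (1985), and Lemma 1 is a case of the inequality of Weyl (1912). Our rearrangement of the eigenvalue equation is the one used by Bosq (2000, Lemma 4.3) and Yu et al. (2015, proof of Theorem 2), who take its norm to bound the error of an eigenvector. The simplification comes from solving that equation instead, which gives the derivative as well.

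Section 2 fixes the notation. Section 3 proves the theorem and deduces bounds for bounded kernels. Section 4 contains two examples that can be checked by hand.

## 2 Kernel PCA

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel on $\mathcal X$, with feature map $\Phi$ into a real Hilbert space $\mathcal H$ of finite or infinite dimension.

**Definition 1** *For a distribution $P$ on $\mathcal X$ with $\mathbb E_P\|\Phi(X)\|^2<\infty$, the mean and the covariance operator are*

$$\mu_P=\mathbb E_P\Phi(X),\qquad C_Pf=\mathbb E_P\big[\langle \Phi(X),f\rangle\Phi(X)\big]-\langle\mu_P,f\rangle\mu_P .$$

The operator $C_P$ is compact, self-adjoint and positive semidefinite. By the spectral theorem it has eigenvalues $\lambda_1(P)\ge\lambda_2(P)\ge\dots\ge0$, repeated according to multiplicity, with orthonormal eigenfunctions $e_1(P),e_2(P),\dots$ If these do not span $\mathcal H$, we complete them to an orthonormal basis with eigenfunctions of eigenvalue $0$. Sums over $j$ always run over the whole basis.

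**Definition 2** *Let $\Delta_z$ be the unit mass at $z\in\mathcal X$ and put $P_{\epsilon,z}=(1-\epsilon)P+\epsilon\Delta_z$. A functional $T$ has influence function*

$$IF(z;T,P)=\lim_{\epsilon\downarrow0}\frac{T(P_{\epsilon,z})-T(P)}{\epsilon}$$

*whenever this limit exists in norm.*

The sign of an eigenfunction is arbitrary, so we choose it such that $\langle e_i(P_{\epsilon,z}),e_i(P)\rangle\ge0$. Every choice for which the limit exists satisfies this for small $\epsilon$. If $\lambda_i(P_{\epsilon,z})$ is multiple, any of its unit eigenfunctions with this sign may be taken.

## 3 Deriving the influence function

We first prove the case of Weyl's inequality that we need.

**Lemma 1** *Let $A$ and $B$ be compact, self-adjoint and positive semidefinite, with $i$th largest eigenvalues $a_i$ and $b_i$. If $0\le\langle(B-A)f,f\rangle\le\delta$ for all unit vectors $f$, then $0\le b_i-a_i\le\delta$.*

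**Proof**

The span of the first $i$ eigenvectors of $B$ has dimension $i$, so it contains a unit vector $f$ orthogonal to the first $i-1$ eigenvectors of $A$. Then $b_i\le\langle Bf,f\rangle\le\langle Af,f\rangle+\delta\le a_i+\delta$. Choosing $f$ with the roles of $A$ and $B$ exchanged gives $a_i\le\langle Af,f\rangle\le\langle Bf,f\rangle\le b_i$.

□

**Theorem 1** *Suppose that $\mathbb E_P\|\Phi(X)\|^2<\infty$, and write $\lambda_j=\lambda_j(P)$ and $e_j=e_j(P)$. Fix $i$ with $\lambda_j\ne\lambda_i$ for all $j\ne i$. For every $z\in\mathcal X$ both influence functions exist, and with $u=\Phi(z)-\mu_P$ they equal*

$$IF(z;\lambda_i,P)=\langle u,e_i\rangle^2-\lambda_i,$$

$$IF(z;e_i,P)=\langle u,e_i\rangle\sum_{j\ne i}\frac{\langle u,e_j\rangle}{\lambda_i-\lambda_j}\,e_j .$$

**Proof**

Put $C=C_P$ and define

$$Uf=\langle u,f\rangle u,\qquad Sf=\sum_{j\ne i}\frac{\langle f,e_j\rangle}{\lambda_i-\lambda_j}\,e_j .$$

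Since the eigenvalues are ordered and $\lambda_i$ differs from its neighbours, $g=\inf_{j\ne i}|\lambda_i-\lambda_j|$ is positive. Thus $S$ is well defined and $\|Sf\|\le\|f\|/g$.

Let $0<\epsilon<1$. Under $P_{\epsilon,z}$ the vector $\Phi(X)-\mu_P$ has mean $\epsilon u$ and second moment operator $(1-\epsilon)C+\epsilon U$. Hence

$$C_{P_{\epsilon,z}}=(1-\epsilon)C+\epsilon U-\epsilon^2U=(1-\epsilon)(C+\epsilon U).$$

By Lemma 1 with $A=C$ and $B=C+\epsilon U$, we can therefore write

$$\lambda_i(P_{\epsilon,z})=(1-\epsilon)(\lambda_i+\epsilon d)\qquad\text{with}\qquad 0\le d\le\|u\|^2. \tag{1}$$

Put $v=e_i(P_{\epsilon,z})$ and $c=\langle v,e_i\rangle\in[0,1]$; like $d$, these depend on $\epsilon$. The eigenvalue equation $(C+\epsilon U)v=(\lambda_i+\epsilon d)v$ can be rearranged as

$$\lambda_iv-Cv=\epsilon\,(Uv-dv). \tag{2}$$

The $j$th coordinate of the left side is $(\lambda_i-\lambda_j)\langle v,e_j\rangle$. So the coordinate $j=i$ and the coordinates $j\ne i$ of (2) give, respectively,

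$$cd=\langle u,v\rangle\langle u,e_i\rangle,\qquad v=ce_i+\epsilon\,S(Uv-dv). \tag{3}$$

Now let $\epsilon\downarrow0$. The vector $Uv-dv$ stays bounded by (1), so (3) yields

$$0\le1-c\le1-c^2=\|v-ce_i\|^2=O(\epsilon^2).$$

Thus $c\to1$ and $v\to e_i$. It follows that $Sv\to Se_i=0$ and, by (3), that $d\to\langle u,e_i\rangle^2$. From (1) and (3) we conclude that

$$\frac{\lambda_i(P_{\epsilon,z})-\lambda_i}{\epsilon}=(1-\epsilon)d-\lambda_i\;\longrightarrow\;\langle u,e_i\rangle^2-\lambda_i,$$

$$\frac{v-e_i}{\epsilon}=\frac{c-1}{\epsilon}\,e_i+\langle u,v\rangle Su-d\,Sv\;\longrightarrow\;\langle u,e_i\rangle Su .$$

□

Debruyne et al. (2008) write $\Phi(z)$ where Theorem 1 has $\Phi(z)-\mu_P$. Their formulas are to be read for centered feature vectors, $\mu_P=0$, and their proof uses $\mathbb E_P\langle e_i,\Phi(X)\rangle=0$. For centered feature vectors the two statements coincide. In general the mean has to be subtracted, as Section 4.1 shows.

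Because (1) and (3) are exact, they also control the effect of a positive fraction of contamination.

**Theorem 2** *In the setting of Theorem 1, let $g=\inf_{j\ne i}|\lambda_i-\lambda_j|$ and let $\theta_\epsilon$ be the angle between $e_i(P_{\epsilon,z})$ and $e_i$. For every $0<\epsilon<1$,*

$$-\lambda_i\le\frac{\lambda_i(P_{\epsilon,z})-\lambda_i}{\epsilon}\le\|u\|^2-\lambda_i,\qquad \sin\theta_\epsilon\le\frac{\epsilon\|u\|^2}{g}.$$

*Moreover $\|IF(z;e_i,P)\|\le\|u\|^2/(2g)$.*

**Proof**

The first pair of inequalities follows from (1). The operator $U-d\,\mathrm{id}_{\mathcal H}$ multiplies $u$ by $\|u\|^2-d$ and vectors orthogonal to $u$ by $-d$, so its norm is at most $\|u\|^2$. Hence (3) gives $\sin\theta_\epsilon=\|v-ce_i\|\le\epsilon\|u\|^2/g$. Finally, with $s=\langle u,e_i\rangle$,

$$\|IF(z;e_i,P)\|=|s|\,\|S(u-se_i)\|\le\frac{|s|\sqrt{\|u\|^2-s^2}}{g}\le\frac{\|u\|^2}{2g}.$$

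□

Suppose that the kernel is bounded, say $\|\Phi(z)\|\le M$ for all $z$. Then $\|u\|\le2M$, and $\|u\|\le M$ for centered feature vectors, so all these bounds are uniform in $z$. In the centered case we recover the bounds $M^2+\lambda_i$ and $3M^2/g$ of Debruyne et al. (2008, Theorem 2) on the two influence functions, with the constant $3$ lowered to $1/2$. Without centering, the eigenfunction bound holds with constant $2$.

## 4 Examples

### 4.1 Centering

Take the linear kernel on $\mathbb R$, let $P$ be uniform on $\{0,2\}$ and let $z=1$. The variance of $P_{\epsilon,z}$ is $1-\epsilon$, so $IF(z;\lambda_1,P)=-1$. This agrees with Theorem 1, since $u=0$ and $\lambda_1=1$. Using the uncentered $\Phi(z)=1$ in place of $u$ would give the wrong value $0$.

### 4.2 Two dimensions

Take the linear kernel on $\mathbb R^2$, with $\mu_P=0$, $C_P=\mathrm{diag}(\lambda_1,\lambda_2)$ and $g=\lambda_1-\lambda_2>0$. For $z=(a,b)$, Theorem 1 gives $IF(z;e_1,P)=(ab/g)\,e_2$. The last bound of Theorem 2 is thus attained when $a=b$.

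When $a=0$, the first component jumps to the second axis as soon as $\epsilon b^2>g$. Then $\sin\theta_\epsilon=1$, while $\epsilon\|u\|^2/g$ can be arbitrarily close to $1$. So the constant in the bound on the angle cannot be lowered either.

## 5 Conclusion

We derived the influence functions of Kernel PCA from identity (2), assuming only a finite second moment and a simple eigenvalue. One coordinate of the identity gives the influence on the eigenvalue, and the remaining coordinates give the influence on the eigenfunction. Differentiability is an outcome of this calculation and needs no separate argument. The same identity bounds the effect of any fraction of contamination at a point.

## References

D. Bosq. *Linear Processes in Function Spaces*. Springer, New York, 2000.

H. Cardot, M. Chaouch, C. Goga, and C. Labruère. Properties of design-based functional principal components analysis. *Journal of Statistical Planning and Inference*, 140:75–91, 2010.

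F. Critchley. Influence in principal components analysis. *Biometrika*, 72:627–636, 1985.

M. Debruyne, M. Hubert, and J. Van Horebeek. Detecting influential observations in Kernel PCA. Technical report TR-07-11, Katholieke Universiteit Leuven, Section of Statistics, 2008.

A. Greenbaum, R.-C. Li, and M.L. Overton. First-order perturbation theory for eigenvalues and eigenvectors. *SIAM Review*, 62:463–482, 2020.

P. Hall and J.L. Horowitz. Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, 35:70–91, 2007.

F.R. Hampel, E.M. Ronchetti, P.J. Rousseeuw, and W.A. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York, 1986.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, Berlin, 1966.

B. Kloeckner. Effective perturbation theory for linear operators. arXiv:1703.09425, 2017.

P. Kokoszka and M. Reimherr. Asymptotic normality of the principal components of functional time series. *Stochastic Processes and their Applications*, 123:1546–1562, 2013.

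J.R. Magnus. On differentiating eigenvalues and eigenvectors. *Econometric Theory*, 1:179–191, 1985.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10:1299–1319, 1998.

H. Weyl. Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Mathematische Annalen*, 71:441–479, 1912.

Y. Yu, T. Wang, and R.J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323, 2015.
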